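\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb,cite}
\usepackage[margin=1in]{geometry}

\title{Block Markov Coding with Finite Memory Does Not Always Achieve the Capacity of the Relay Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{Theo}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Zq}{\mathbb{Z}_q}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we construct a discrete memoryless relay channel on which no block Markov scheme of finite order achieves capacity. The capacity of this channel equals the cut-set bound. It is approached by a relay that neither decodes nor compresses, but repeats its received symbols after suitable delays. We show that the best rate with $B$ blocks is below capacity by $\Theta(1/\log B)$, whatever the block lengths and the operations on the blocks. We also show that if the relay may carry only $s\ell$ bits between blocks of length $\ell$, the loss is $\Theta(1/\log s)$. Thus, decode-and-forward, compress-and-forward, their combination, and the correlation-preserving scheme of Kang and Ulukus all stay bounded away from capacity on this channel, even when applied to arbitrarily large products of it. For every $k$, we construct another channel on which the logarithm in both losses is iterated $k$ times.
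\end{abstract}

\newpage

\section{Introduction}
The relay channel was introduced by van der Meulen \cite{vdM}, and its basic coding schemes are due to Cover and El Gamal \cite{CEG}. These are Decode-And-Forward (DAF), Compress-And-Forward (CAF), and the combination of the two in \cite[Theorem 7]{CEG}. All three are block Markov schemes: the relay listens to a whole block, processes it, and uses the result in the next block. Later refinements \cite{CMG,NNC,LC} keep this structure at the relay. In these schemes, the information that the relay carries from one block to the next is at most proportional to the block length, and stopping after $B$ blocks costs only $O(1/B)$ in rate.

Kang and Ulukus \cite{KU} observed that CAF discards a resource. The signal received by the relay is correlated with the signal of the transmitter, and this correlation can be passed on to the next channel inputs without decoding anything. A related observation is that simple linear relaying can outperform DAF and CAF with Gaussian distributions \cite{EMZ}. In the scheme of \cite{KU}, each block is generated conditionally on the previous one, and the resulting dependence between the blocks is regarded as the cost of correlating the inputs. This raises the question of how far such dependence has to reach. One may hope that, once arbitrary operations on long blocks are allowed, a memory of one block is enough, or at least a finite number of blocks that depends on the channel. This is the case for degraded relay channels \cite{CEG}, and for relay channels with orthogonal receiver components \cite[Chapter 16]{EK}, although the capacity of the latter is not known in general.

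We show that it is not the case for all relay channels. We construct one channel with finite alphabets, whose capacity is explicit and equals the cut-set bound, and on which every finite memory leaves a positive gap. On this channel, coming within $\epsilon$ of capacity takes $2^{\Theta(1/\epsilon)}$ blocks, and a relay memory of $2^{\Theta(1/\epsilon)}$ block lengths. On other channels, both quantities grow as a tower of exponentials of any prescribed height. The converse places no restriction on the transmitter, the receiver, or the way in which the relay processes a block.

In our channels, the relay observes random elements of lists chosen by the transmitter. It has a noiseless link to the receiver that is just large enough to forward them. The transmitter also has one extra bit, which reaches the receiver only if the current symbols of the relay lie in a second family of lists. A repeating relay meets this requirement, because the transmitter can offer the same list again when the symbol is repeated. The sizes of the lists encode labels, and rules on the labels test whether the pattern of repetitions satisfies a prescribed system of relations. We choose relations under which each delay must contain two other delays. The delays then have to be spread over many scales.

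The main step of the converse shows that every nearly optimal code contains such a pattern of repetitions. We use an entropy comparison between two coupled runs of the relay, followed by a version of the theorem of Friedgut, Kalai and Naor \cite{FKN}; see \cite{ADFS} for its extension to larger alphabets and its use for colorings of product graphs. The closest construction that we know of is due to Xiao \cite{Xiao}. There, permutations are recovered from nearly optimal inputs of a quantum channel, and words in them are tested by labels on the matched edges, in order to prove that quantum capacity is uncomputable. That argument needs only a fixed gap, and allows a small additive error. Here, the error must vanish with the gap to capacity on one fixed classical channel, and the permutations must respect the order of time.

We mention some other related work. Limits on the number of blocks that a relay may process were considered for networks with several relays in \cite{OM}. In interactive function computation, an unbounded number of rounds can be necessary \cite{MI,BGPW}. The capacity of Gaussian networks with many relays is uncomputable \cite{Wyd}, and the same paper reports a result of Peng that rules out a uniform approximation of the capacity with one discrete relay. Such results do not by themselves answer our question, since the best rate with two blocks already involves an optimization over unbounded block lengths. Finally, we note that our channels are built for the purpose and have large alphabets. We do not optimize the constants, and we make no claim about the Gaussian relay channel.

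\section{The Relay Channel}
A relay channel is given by finite alphabets $\mathcal{X},\mathcal{X}_1,\mathcal{Y},\mathcal{Y}_1$ and a transition probability $p(y,y_1|x,x_1)$. In a code of length $n$, the transmitter maps a uniform message to $x^n$, the relay sends $x_{1i}=f_i(y_1^{i-1})$, and the receiver estimates the message from $y^n$. A rate $R$ is achievable if there is a sequence of codes with $n\to\infty$, vanishing average probability of error, and limiting rate at least $R$. The capacity $C$ is the supremum of the achievable rates. All logarithms are to base $2$. We consider two restrictions on the relay.

The relay uses {\it $B$ blocks} if the $n$ channel uses are divided into at most $B$ consecutive intervals, of arbitrary lengths, and its input in each interval depends only on what it received in the earlier intervals. We denote the capacity under this restriction by $C_B$.

The relay has {\it memory $s$} if the channel uses are divided into blocks of a common length $\ell$ and, in the $l$th block,
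\begin{equation}
x_{1[l]}^\ell=\phi_l(\xi_{l-1}),\qquad \xi_l=\psi_l(\xi_{l-1},y_{1[l]}^\ell)
\end{equation}
where $\xi_0$ is fixed and each state $\xi_l$ takes at most $2^{s\ell}$ values. The maps $\phi_l,\psi_l$, the block length and the number of blocks are arbitrary, and may vary along the sequence of codes. We denote the capacity under this restriction by $C(s)$. For example, a {\it block Markov scheme of order $d$}, in which the input of the relay is a function of its inputs and outputs in the previous $d$ blocks, has memory $d\log(|\mathcal{X}_1||\mathcal{Y}_1|)$.

\begin{Lem}\label{basic}
For every relay channel,
\begin{equation}
C_B=\sup \frac1n I(X^n;Y^n)\label{multi}
\end{equation}
where the supremum is over $n$, the distributions of $X^n$, and the relays that use $B$ blocks. Moreover, $C=\lim_{B\to\infty}C_B$, and
\begin{align}
C(s)&\le C_B+s/B &&\text{for all $s$ and $B$}\label{mem1}\\
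C(s)&\ge C_B &&\text{if } s\ge B\log|\mathcal{Y}_1|\label{mem2}
\end{align}
\end{Lem}
Formula (\ref{multi}) is the usual multi-letter characterization \cite{vdM,EK}, restricted to $B$ blocks. The lemma is proved in Appendix~\ref{Abasic}. By (\ref{mem1}), finite memory can achieve capacity only if $C-C_B=O(1/B)$.

\section{A Class of Relay Channels and an Achievability Scheme}\label{class}
A {\it system} $\Sigma$ consists of a finite nonempty set $\mathcal{G}$ of generators and a finite set $\mathcal{R}$ of relations $w=w'$, where $w$ and $w'$ are nonempty words in the generators. A {\it diagram} for $\Sigma$ is a finite nonempty set $\mathcal{I}$ of positions, together with a partial injection $\pi_g$ from $\mathcal{I}$ to itself for each $g\in\mathcal{G}$. For $w=g_1\cdots g_p$, we write $\pi_w=\pi_{g_1}\circ\cdots\circ\pi_{g_p}$. A position $i$ is {\it good} if all $\pi_g(i)$ are defined and, for every relation $w=w'$, the positions $\pi_w(i)$ and $\pi_{w'}(i)$ are defined and equal. Otherwise, it is {\it bad}.

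A {\it $B$-block schedule} is a diagram together with a map $h:\mathcal{I}\to\{1,\dots,B\}$ such that $h(\pi_g(i))<h(i)$ whenever $\pi_g(i)$ is defined. We think of $i$ as a channel use in block $h(i)$, at which the relay repeats symbols received at $\pi_g(i)$. We define
\begin{equation}
\delta_B(\Sigma)\triangleq\inf\frac{\text{number of bad positions}}{|\mathcal{I}|}
\end{equation}
where the infimum is over all $B$-block schedules. We now associate a relay channel with $\Sigma$.

\vspace*{0.1in}
\noindent
{\bf Labels:} A {\it stage} of $g$ is an occurrence of the letter $g$ in one of the two words of a relation. Each generator has two {\it idle} labels, whose {\it modes} are $0$ and $1$. It also has one {\it active} label, of mode $2$, for each assignment of values in $\{0,1,*\}$ to its stages. An idle label has the value $*$ at every stage.

Let $k_0$ be the total number of active labels of all generators, and let $q=\max\{2k_0+3,13\}$. We give the active labels the distinct numbers $\nu_0(\lambda)=3,\dots,k_0+2$. We give the idle labels of modes $0$ and $1$ the numbers $\nu_0(\lambda)=2$ and $\nu_0(\lambda)=q$, respectively. We put $\nu_1(\lambda)=q+2-\nu_0(\lambda)$. The channel has $m=2|\mathcal{G}|$ {\it wires} $(g,e)$, where $e\in\{0,1\}$, and a label $\lambda$ of $g$ gives the wire $(g,e)$ the {\it size} $\nu_e(\lambda)\in\{2,\dots,q\}$. We will use the following properties.
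\begin{enumerate}
\item[(P1)] The sizes of the two wires of a generator add up to $q+2$.
\item[(P2)] A label of $g$ of mode $e\in\{0,1\}$ gives the wire $(g,e)$ the size $2$.
\item[(P3)] The size of $(g,0)$ determines the label of $g$. If this label is active, no other wire can have that size.
\end{enumerate}

\noindent
{\bf Channel inputs:} An input $X$ of the transmitter consists of
\begin{enumerate}
\item a bit $Z$, and a bit $\gamma_r$ for each relation $r$;
\item an outgoing label $\lambda_g^+$ and an incoming label $\lambda_g^-$ for each generator $g$;
\item for each wire $(g,e)$, an ordered list $U$ of $\nu_e(\lambda_g^+)$ distinct elements of $\Zq$, and a set $V$ of $\nu_e(\lambda_g^-)$ elements of $\Zq$.
\end{enumerate}
The {\it incoming value} of a stage of $g$ is the value of $\lambda_g^-$ at that stage. The alphabet $\mathcal{X}$ consists of the inputs that obey two rules.
\begin{enumerate}
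\item[(R1)] Suppose that $\lambda_g^+$ is active, and consider a stage of $g$ in a relation $r$. If the stage is the first of its word, the value of $\lambda_g^+$ there is $\gamma_r$. Otherwise, it is the incoming value of the preceding stage of that word.
\item[(R2)] For each relation, the incoming values of the last stages of its two words are equal, unless one of them is $*$.
\end{enumerate}
These rules involve a single channel use. We denote by $\Gamma$ the collection of the bits $\gamma_r$ and the modes of the incoming labels. It lies in a set $\mathcal{A}$ of size $2^{|\mathcal{R}|}3^{|\mathcal{G}|}$. An input $X_1$ of the relay consists of one symbol $W\in\Zq$ for each wire.

\vspace*{0.1in}
\noindent
{\bf Channel outputs:} For each wire, the channel draws an independent uniform ordering $\Omega$ of $\{1,\dots,q\}$. The first two entries of $\Omega$ that do not exceed $|U|$ are used as indices into $U$, and select two symbols $A$ and $\bar A$. Thus, $(A,\bar A)$ is a uniform ordered pair of distinct elements of $U$. Let $D=\bar A-A\in\Zq\setminus\{0\}$. We say that a {\it miss} occurs if $W\notin V$ on some wire. If there is no miss, let $\hat Z=Z$. If there is a miss, let $\hat Z$ be an independent uniform bit. Collecting the variables of all wires, the outputs are
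\begin{equation}
Y_1=A,\qquad Y=(\Omega,\Gamma,D,W,\hat Z)
\end{equation}
Since $\Omega$ is independent of the inputs, we always have
\begin{equation}
I(X,X_1;Y)\le C^*\triangleq\log|\mathcal{A}|+m\log (q(q-1))+1\label{Cstar}
\end{equation}
Hence, the cut-set bound \cite{CEG} is at most $C^*$.

We next describe the coding scheme. Fix a $B$-block schedule with $n$ positions, a fraction $\delta$ of which are bad. We identify the positions with channel uses, in the order of $h$. For each good $i$ and each $g$, we say that there is a {\it $g$-link} from $\pi_g(i)$ to $i$. At most one $g$-link leaves any position.

\vspace*{0.1in}
\noindent
{\bf Random codebook generation:} We define a distribution of $X^n$ as follows.
\begin{enumerate}
\item Draw all the bits $Z$ and $\gamma_r$, and a mode for each link, independently and uniformly.
\item Assign the labels in the order of time. At position $i$, the incoming label of $g$ is the outgoing label of $g$ at $\pi_g(i)$ if $i$ is good, and has mode $0$ if $i$ is bad. The outgoing label of $g$ has the mode of the $g$-link leaving $i$, or mode $0$ if there is none. If it is active, its values are given by (R1).
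\item Draw the ordered lists $U$ independently and uniformly with the required sizes. At a good $i$, the set $V$ on the wire $(g,e)$ consists of the entries of the list on the same wire at $\pi_g(i)$. At a bad $i$, each $V$ is a fixed set of the required size that contains $0$.
\end{enumerate}
We check (R2). Let $w$ be a word of the relation $r$. By induction along $w$, the incoming value of its last stage at $i$ is either $*$ or the bit $\gamma_r$ at $\pi_w(i)$. At a good position, the two words lead back to the same bit. At a bad position, both values are $*$. Therefore, the inputs lie in $\mathcal{X}$. Each codeword consists of a large number of independent copies of $X^n$.

\vspace*{0.1in}
\noindent
{\bf Encoding and decoding:} At a good $i$, the relay sends on the wire $(g,e)$ the symbol that it received on this wire at $\pi_g(i)$. At a bad $i$, it sends zeros. This is done in every copy, and the $l$th blocks of all copies are transmitted together. The receiver performs joint typicality decoding for the resulting point-to-point channel from $X^n$ to $Y^n$.

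\vspace*{0.1in}
\noindent
{\bf Achievable rate:} No miss occurs, so $Y^n$ is a function of $X^n$ and the orderings $\Omega$. Given all orderings, bits and labels, the pairs $(A,D)$ of the different wires and positions are independent and uniform on $\Zq\times(\Zq\setminus\{0\})$. At the good positions, the relay forwards each received symbol at most once. Thus, the variables $(\Gamma,D,W,\hat Z)$ at the good positions are jointly uniform given the orderings, and $I(X^n;Y^n)\ge n(1-\delta)C^*$. We conclude that
\begin{equation}
C_B\ge C^*(1-\delta_B(\Sigma))\label{ach}
\end{equation}

\section{A Converse for Codes with $B$ Blocks}\label{converse}
Fix any distribution of $X^n$ and any relay that uses $B$ blocks, and define $\epsilon\ge0$ by
\begin{equation}
I(X^n;Y^n)=n(C^*-\epsilon)
\end{equation}
We will construct a $B$-block schedule on the $n$ channel uses with $O(\epsilon n)$ bad positions. Throughout this section, the constants in $O(\cdot)$ depend only on $\Sigma$.

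A {\it slot} is a triple $(i,g,e)$, i.e., a channel use and a wire. There are $N=mn$ slots, which we denote by $j$ and $k$. From now on, $A,D,W,\Omega,\Gamma,\hat Z$ denote whole sequences. The relay is given by functions $W_j=f_j(A)$. Let
\begin{equation}
L_k\triangleq\{A_k,\bar A_k\},\qquad L\triangleq(L_k)_k
\end{equation}
be the unordered pairs. Given $(X^n,L)$, the sequence $A$ is uniform on the binary cube $\prod_kL_k$. In particular, it is independent of $X^n$ given $L$.

\vspace*{0.1in}
\noindent
{\bf Entropy conditions:} Given $(X^n,\Omega)$, the only randomness in $Y^n$ is one bit for each miss. Hence,
\begin{equation}
n(C^*-\epsilon)\le H(\Gamma,D,W)+n-\E[\text{number of misses}]
\end{equation}
By (\ref{Cstar}), it follows that
\begin{align}
\sum_j\Pr(W_j\notin V_j)&\le m\epsilon n\label{miss}\\
H(\Gamma,D,A)\ge H(\Gamma,D,W)&\ge n\log|\mathcal{A}|+N\log(q(q-1))-\epsilon n
\end{align}
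The second line gives $H(W)\ge N\log q-\epsilon n$. Since $W$ is a function of $A$, and $L$ is a function of $(A,D)$, we obtain
\begin{align}
H(A|W)&\le\epsilon n\label{e1}\\
H(A,D)&\ge N\log(q(q-1))-\epsilon n\label{e2}\\
H(\Gamma|L)&\ge n\log|\mathcal{A}|-\epsilon n\label{e3}
\end{align}
Condition (\ref{e3}) implies that $\Gamma$ cannot avoid many local patterns, even if they are chosen as a function of $L$. The precise statement, proved in Appendix~\ref{Asample}, is the following.

\begin{Lem}\label{sample}
Suppose that $L$ determines a finite family of nonempty sets $F_t\subseteq\mathcal{A}^n$ and weights $\tau_t\in[0,1]$. Suppose that each $F_t$ is defined by at most $d$ coordinates, and that each coordinate is used by at most $d$ of the sets. Then, (\ref{e3}) implies
\begin{equation}
\E\sum_t\tau_t\le2|\mathcal{A}|^d\Big(\E\sum_t\tau_t\one\{\Gamma\in F_t\}+d^2\epsilon n\Big)
\end{equation}
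\end{Lem}

\noindent
{\bf Two coupled runs of the relay:} Let $J$ be any set of slots determined by $L$. We form $A'$ from $A$ by replacing $A_k$ with $\bar A_k$ for every $k\in J$, and independently with probability $3/4$ for every $k\notin J$. Let $W_j'=f_j(A')$. We claim that
\begin{equation}
\sum_j\Pr(W_j\ne W_j')\ge\frac{3N}{4}+\frac{\E|J|}{25}-2\epsilon n\label{pair}
\end{equation}
To see this, define a distribution $\mu$ on $\Zq^2$ by
\begin{equation}
-\log\mu(\alpha,\alpha')=\log(4q)+\kappa\one\{\alpha\ne\alpha'\},\qquad\kappa\triangleq\log\frac{q-1}{3}\ge2
\end{equation}
Consider a reference distribution under which $(A,D)$ is uniform and, independently, every slot is replaced with probability $3/4$. Under it, $(A,A')$ has the distribution $\mu^N$. By (\ref{e2}) and the chain rule, the relative entropy of the actual distribution of $(A,D)$ and the replacement pattern with respect to the reference is at most $\epsilon n+\E|J|\log(4/3)$. By data processing, the same bound holds for the relative entropy of $(A,A')$ with respect to $\mu^N$. Therefore,
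\begin{equation}
H(A,A')\ge N\log(4q)+\kappa\,\frac{3N+\E|J|}{4}-\epsilon n-\E|J|\log\frac43
\end{equation}
Given $L$, the sequence $A'$ is also uniform on the cube. Thus, (\ref{e1}) applies to both runs, and
\begin{equation}
H(A,A')-2\epsilon n\le H(W,W')\le N\log(4q)+\kappa\sum_j\Pr(W_j\ne W_j')
\end{equation}
where the last step bounds the entropy by the cross entropy with $\mu^N$. Since $1/4-\log(4/3)/\kappa>1/25$ and $3/\kappa<2$, this proves (\ref{pair}).

\vspace*{0.1in}
\noindent
{\bf Most relay symbols depend on one received symbol:} Let
\begin{equation}
\tau_j\triangleq\min_{S\subseteq\Zq,\,|S|=2}\Pr(W_j\notin S|L)
\end{equation}
For $j=(i,g,e)$, let $F_j$ be the condition that the incoming label of $g$ at $i$ has mode $e$. By (P2), we have $\Pr(W_j\notin V_j|X^n,L)\ge\tau_j\one\{\Gamma\in F_j\}$. Lemma~\ref{sample} and (\ref{miss}) now give
\begin{equation}
\E\sum_j\tau_j=O(\epsilon n)\label{two}
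\end{equation}

For a function $f$ from a binary cube to $\Zq$, let $\omega_d$ be the sum of the squared Fourier coefficients of degree $d$ of all the indicators $\one\{f=\alpha\}$, $\alpha\in\Zq$. Then, $\sum_d\omega_d=1$ and $\omega_0=\sum_\alpha\Pr(f=\alpha)^2$. If the coordinates of a uniform point are flipped independently with probability $(1-t)/2$, the value of $f$ is unchanged with probability $\sum_dt^d\omega_d$. We write $\omega_{\ge2}=\sum_{d\ge2}\omega_d$ and
\begin{equation}
\eta(f)\triangleq|\omega_0-1/2|+\omega_{\ge2}
\end{equation}
We apply this to the restriction $f_j|_L$ of $f_j$ to the cube $\prod_kL_k$. With $J=\emptyset$, we have $t=-1/2$, and
\begin{align}
\Pr(W_j=W_j'|L)&\ge\omega_0-\frac{\omega_1}{2}-\frac{\omega_{\ge2}}{8}
=\frac14+\frac32\Big(\omega_0-\frac12\Big)+\frac38\omega_{\ge2}\nonumber\\
&\ge\frac14+\frac38\eta(f_j|_L)-3\tau_j
\end{align}
where we used $\omega_0\ge(1-\tau_j)^2/2\ge1/2-\tau_j$. Combining this with (\ref{pair}) and (\ref{two}), we obtain
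\begin{equation}
\E\sum_j\eta(f_j|_L)=O(\epsilon n)\label{eta}
\end{equation}
We use this through the following variant of the results in \cite{FKN,ADFS}, proved in Appendix~\ref{Adict}.

\begin{Lem}\label{dict}
There are $\eta_0,K_0>0$, depending only on $q$, with the following property. Let $2\le|U_k|\le q$, let $(A_k,\bar A_k)$ be independent uniform ordered pairs of distinct elements of $U_k$, and let $L_k=\{A_k,\bar A_k\}$. If $f:\prod_kU_k\to\Zq$ satisfies $\bar\eta\triangleq\E\,\eta(f|_L)\le\eta_0$, then there are a coordinate $k$ and an injection $\varphi:U_k\to\Zq$ such that
\begin{equation}
\Pr(f(A)\ne\varphi(A_k))\le K_0\bar\eta
\end{equation}
\end{Lem}
By decreasing $\eta_0$, we may assume that $K_0\eta_0\le1/(2q)$.

\vspace*{0.1in}
\noindent
{\bf Matching the slots:} We put $\rho(j)=k$ if there is an injection $\psi:L_k\to\Zq$ such that
\begin{equation}
\Pr(W_j\ne\psi(A_k)|L)<1/4\label{rho}
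\end{equation}
There is at most one such $k$, because injective functions of two different coordinates of the cube disagree with probability at least $1/2$. Moreover, $k$ lies in an earlier block than $j$. Otherwise, $W_j$ would be independent of $A_k$ given $L$, and the probability in (\ref{rho}) would be at least $1/2$. Let $\zeta_j$ be the least value of this probability if $\rho(j)$ is defined, and let $\zeta_j=1$ if it is not. It is important that $\rho$ is a function of $L$ alone.

We call $j$ {\it short} if $\rho(j)$ is defined and $|V_j|<|U_{\rho(j)}|$. We claim that
\begin{equation}
\E\sum_j\zeta_j=O(\epsilon n),\qquad\sum_j\Pr(j\text{ is short})=O(\epsilon n)\label{short}
\end{equation}
Fix $j$, condition on $X^n=x^n$, and let $\bar\eta=\E[\eta(f_j|_L)|x^n]$. Suppose that $\bar\eta\le\eta_0$. Take $k$ and $\varphi$ from Lemma~\ref{dict}, and put $\Delta=\Pr(W_j\ne\varphi(A_k)|x^n,L)$. Whenever $\Delta<1/4$, we have $\rho(j)=k$ and $\zeta_j\le\Delta$. Also, if $|V_j|<|U_k|$, then $\varphi$ takes a value outside $V_j$, so that $\Pr(W_j\notin V_j|x^n)\ge1/q-K_0\bar\eta\ge1/(2q)$. Consequently,
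\begin{align}
\E[\zeta_j|x^n]&\le4K_0\bar\eta\\
\Pr(j\text{ is short}|x^n)&\le4K_0\bar\eta+2q\Pr(W_j\notin V_j|x^n)
\end{align}
If $\bar\eta>\eta_0$, both left hand sides are at most $\bar\eta/\eta_0$. Averaging over $x^n$ and summing over $j$, we obtain (\ref{short}) from (\ref{miss}) and (\ref{eta}).

Now let $J$ be the set of slots outside the image of $\rho$. Since $\rho(j)\notin J$ whenever it is defined, the two runs satisfy $\Pr(W_j\ne W_j'|L)\le3/4+2\zeta_j$ for every $j$. Thus, (\ref{pair}) and (\ref{short}) give
\begin{equation}
\E|J|=O(\epsilon n)
\end{equation}
For each slot in the image of $\rho$, we keep only its first preimage, and we make $\rho$ undefined at the others. Then, $\rho$ is a partial injection, still determined by $L$, and it is undefined at exactly $|J|$ slots.

We call $j$ {\it faulty} if $\rho(j)$ is undefined or $|V_j|\ne|U_{\rho(j)}|$. By (P1), we have $\sum_j|V_j|=\sum_k|U_k|$. Hence, the sum of the integers $|V_j|-|U_{\rho(j)}|$ over the domain of $\rho$ is at most $q|J|$. The negative terms come from short slots, and each is at least $-q$. The number of positive terms is therefore at most $q|J|$ plus $q$ times the number of short slots. We conclude that
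\begin{equation}
\E[\text{number of faulty slots}]=O(\epsilon n)\label{faulty}
\end{equation}

\vspace*{0.1in}
\noindent
{\bf Recovering a schedule:} Let $h(i)$ be the block that contains the channel use $i$. We put $\pi_g(i)=i'$ if $\rho(i,g,0)=(i',g,0)$, and leave $\pi_g(i)$ undefined otherwise. For each value of $L$, this is a $B$-block schedule. We count its bad positions.

First, suppose that $\rho(i,g,0)$ lies on a wire other than $(g,0)$. By (P3), the slot $(i,g,0)$ is then faulty whenever the incoming label of $g$ at $i$ has mode $2$. By Lemma~\ref{sample} with unit weights and by (\ref{faulty}), the expected number of such slots is $O(\epsilon n)$. Thus, each $\pi_g$ is undefined at $O(\epsilon n)$ positions on average. By injectivity, the same holds for $\pi_w$, for every word $w$ of a relation.

Second, fix a relation $r$, say $w=w'$, and consider the positions $i$ at which $\pi_w(i)$ and $\pi_{w'}(i)$ are defined but different. Evaluating the two words at $i$ traces two paths. A {\it step} of a path is a pair $(i',g)$ such that $\pi_g$ is applied at $i'$. Let $F_i$ be the following condition on $\Gamma$:
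\begin{enumerate}
\item at every step $(i',g)$ of both paths, the incoming label of $g$ at $i'$ has mode $2$;
\item the bit $\gamma_r$ is $0$ at $\pi_w(i)$, and is $1$ at $\pi_{w'}(i)$.
\end{enumerate}
The set $F_i$ is nonempty, because the two positions in the second item are different. Let $d=|w|+|w'|+2$. Each $F_i$ uses at most $d$ coordinates and, by injectivity, each position lies on the paths of at most $d$ values of $i$.

Suppose that $\Gamma\in F_i$, and that $(i',g,0)$ is not faulty for any step $(i',g)$. By (P3), at every step the incoming label of $g$ at $i'$ equals the outgoing label of $g$ at $\pi_g(i')$, and both are active. Rule (R1) then carries the value $0$ along $w$, and the value $1$ along $w'$. This contradicts (R2) at $i$. Hence, $\sum_i\one\{\Gamma\in F_i\}$ is at most $d$ times the number of faulty slots. By Lemma~\ref{sample} and (\ref{faulty}), the expected number of the positions under consideration is $O(\epsilon n)$.

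The expected number of bad positions is therefore $O(\epsilon n)$, and for every value of $L$ the number of bad positions is at least $n\delta_B(\Sigma)$. Together with (\ref{multi}) and (\ref{ach}), this proves the following theorem.

\begin{Theo}\label{general}
For every system $\Sigma$, there is a constant $K$ such that the relay channel associated with $\Sigma$ satisfies, for all $B\ge1$,
\begin{equation}
\frac{\delta_B(\Sigma)}{K}\le C^*-C_B\le C^*\delta_B(\Sigma)
\end{equation}
In particular, if $\delta_B(\Sigma)\to0$, then the capacity is $C^*$ and equals the cut-set bound.
\end{Theo}

\section{Revisiting the Rate Loss of Block Markov Coding}
With one generator and no relations, a delay of one block gives the familiar loss $O(1/B)$. We now take three generators $a,b,c$ and the single relation
\begin{equation}
a=baac\label{BS}
\end{equation}
It is modeled on the relation of the Baumslag-Solitar group \cite{BS}, in which $a$ is conjugate to $a^2$. We show that, for $B\ge2$,
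\begin{equation}
\frac{1}{1+\log B}\le\delta_B\le\frac{10}{\log B}\label{delta}
\end{equation}

For the lower bound, consider a $B$-block schedule with $n$ positions, of which $\beta$ are bad. Let $d(i)=h(i)-h(\pi_a(i))$ if $\pi_a(i)$ is defined, and let $d(i)=1$ otherwise. Then, $1\le d(i)\le B$. For a good $i$, put $i'=\pi_c(i)$ and $i''=\pi_a(i')$. By (\ref{BS}), we have $d(i)\ge d(i')+d(i'')$, and hence
\begin{equation}
\log d(i)\ge1+\tfrac12\log d(i')+\tfrac12\log d(i'')
\end{equation}
We sum this over the good positions. The maps $i\mapsto i'$ and $i\mapsto i''$ are injective, and each omits $\beta$ positions. Therefore,
\begin{equation}
\sum_{i\in\mathcal{I}}\log d(i)\ge n-\beta+\sum_{i\in\mathcal{I}}\log d(i)-\beta\log B
\end{equation}
which gives $\beta/n\ge1/(1+\log B)$.

For the upper bound, let $k=\lfloor(\log B)/4\rfloor$, $\mathcal{I}=\{0,\dots,k\}\times\{1,\dots,B\}$ and $h(j,l)=l$. Whenever the right hand side lies in $\mathcal{I}$, define
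\begin{align}
\pi_a(j,l)&=(j,\;l-4^j)\nonumber\\
\pi_b(j,l)&=(j+1,\;l-4^j)\label{lines}\\
\pi_c(j,l)&=(j-1,\;l-4^{j-1})\nonumber
\end{align}
If $1\le j\le k-1$ and $l>4^k$, then all three maps are defined at $(j,l)$, and both sides of (\ref{BS}) lead to $(j,l-4^j)$. The fraction of bad positions is thus at most
\begin{equation}
\frac{2}{k+1}+\frac{4^k}{B}\le\frac{8}{\log B}+\frac1{\sqrt B}\le\frac{10}{\log B}
\end{equation}

For this system, $k_0=27+3+3$, $q=69$ and $m=6$. Theorem~\ref{general} and (\ref{delta}) determine $C$ and the order of $C-C_B$. To pass to $C(s)$, we use (\ref{mem1}) with $B=\lceil s^2\rceil$, and (\ref{mem2}) with $B=\lfloor s/\log|\mathcal{Y}_1|\rfloor$. Since $C(s)$ is nondecreasing, we arrive at our main result.

\begin{Theo}\label{main}
The relay channel associated with the relation $a=baac$ has capacity
\begin{equation}
C=2+3\log3+6\log4692
\end{equation}
which equals its cut-set bound. As $B\to\infty$ and $s\to\infty$,
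\begin{equation}
C-C_B=\Theta\Big(\frac1{\log B}\Big),\qquad C-C(s)=\Theta\Big(\frac1{\log s}\Big)
\end{equation}
In particular, $C(s)<C$ for every finite $s$, and no block Markov scheme of finite order achieves the capacity of this channel.
\end{Theo}

The logarithm arises because the relation acts on the scales of the delays. We can in turn impose a system of relations on the scales themselves. Let $\log^{(k)}$ denote the logarithm iterated $k$ times.

\begin{Theo}\label{tower}
For every integer $k\ge1$, there is a relay channel with finite alphabets whose capacity equals its cut-set bound, and for which
\begin{equation}
C-C_B=\Theta\Big(\frac1{\log^{(k)}B}\Big),\qquad C-C(s)=\Theta\Big(\frac1{\log^{(k)}s}\Big)
\end{equation}
as $B\to\infty$ and $s\to\infty$. The channel and the implied constants depend on $k$.
\end{Theo}
We prove this theorem in Appendix~\ref{Atower}.

\section{Comparison of the Capacity with the Rates of Known Schemes}
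In DAF, partial DAF, CAF and the combined scheme of \cite[Theorem 7]{CEG}, the relay carries into the next block at most a decoded message and a quantization index. Each can be taken to have rate at most $\log|\mathcal{Y}_1|+1$, regardless of the auxiliary alphabets. The same holds for noisy network coding, with or without partial decoding \cite{NNC,LC}. In the scheme of Kang and Ulukus \cite{KU}, once the codebooks and any local randomness are fixed, the next input block of the relay is a function of its current input and output blocks. During the closing phase, it is enough to retain the last such pair. All these schemes therefore have memory at most
\begin{equation}
s_0=2\log(|\mathcal{X}_1||\mathcal{Y}_1|)+2
\end{equation}

We may also apply any of them to the product of $t$ parallel copies of the channel. A block of $\ell$ uses of the product is then a block of $t\ell$ uses of the original channel, and the memory is still at most $s_0$. Theorem~\ref{main} thus gives the following.

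\begin{Cor}
On the channel of Theorem~\ref{main}, every rate achieved by one of the above schemes on the $t$-fold product channel, divided by $t$, is at most $C(s_0)<C$. The gap is uniform in $t$ and in the choice of the auxiliary random variables.
\end{Cor}

This is consistent with the multi-letter formula for the capacity, in which the relay acts causally {\it within} a group of $t$ letters, and its memory grows with $t$. Theorem~\ref{main} shows that this growth cannot be traded for longer blocks or for more elaborate operations on a block.

The relay defined by (\ref{lines}) follows the principle proposed in \cite{KU}: it keeps its input correlated with that of the transmitter without decoding. It is simply a bank of delay lines, with delays of $1,4,16,\dots,4^k$ blocks. On this channel, the principle leads to capacity, but only if the dependence between the blocks is allowed to have unbounded range.

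\appendix
\section{Appendix}
\subsection{Proof of Lemma~\ref{basic}}\label{Abasic}
The upper bound in (\ref{multi}) follows from Fano's inequality. For the lower bound, fix a relay of length $n$ that uses $B$ blocks. It defines a point-to-point channel from $X^n$ to $Y^n$. We run $T$ copies of it, and place the $l$th blocks of all copies next to each other. The resulting relay still uses $B$ blocks. Since the relay channel is memoryless, we obtain $T$ independent uses of the point-to-point channel, and the channel coding theorem applies. Every relay of length $n$ uses $n$ blocks, so Fano's inequality also gives $C\le\sup_BC_B$. Hence, $C=\lim_BC_B$.

For (\ref{mem2}), we instead place the $l$th block of the $t$th copy in period $t+l-1$. There are $T+B-1$ periods, each of which we pad to length $n$. In each period, the relay needs only what it received in the previous $B-1$ periods. Taking the periods as blocks, the memory is at most $B\log|\mathcal{Y}_1|$, and the rate tends to $I(X^n;Y^n)/n$ as $T\to\infty$.

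For (\ref{mem1}), consider a code with message $M$, memory $s$, and $T$ blocks of length $\ell$, so that $n=T\ell$. Group the blocks into $F=\lceil T/B\rceil$ consecutive frames of at most $B$ blocks. Let $Y^{(t)}$ be the output of the receiver in the $t$th frame. For $t<F$, let $\xi^{(t)}$ be the state of the relay at the end of that frame. Let $P_t$ collect the pairs $(Y^{(u)},\xi^{(u)})$ for $u<t$. By the chain rule,
\begin{equation}
I(M;Y^n)\le\sum_{t=1}^FI(M;Y^{(t)}|P_t)+(F-1)s\ell
\end{equation}
Given $P_t$, the relay starts the $t$th frame in a fixed state, and acts in it as a relay that uses $B$ blocks. The output $Y^{(t)}$ then depends on $M$ only through the input of the transmitter in this frame. By (\ref{multi}), the $t$th term is at most $C_B$ times the length of the frame. Since $F-1\le T/B$, we have $I(M;Y^n)\le n(C_B+s/B)$, and Fano's inequality completes the proof.

\subsection{Proof of Lemma~\ref{sample}}\label{Asample}
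Fix a value of $L$. Let $P$ be the conditional distribution of $\Gamma$, and let $Q$ be uniform on $\mathcal{A}^n$. Each set shares a coordinate with at most $d(d-1)$ others. We can therefore divide the family into at most $d^2$ classes, in each of which the sets use disjoint coordinates. For one class, let $T=\sum_t\tau_t\one\{\Gamma\in F_t\}$. Its terms are independent under $Q$. Since $Q(F_t)\ge|\mathcal{A}|^{-d}$ and $1-2^{-\tau}\ge\tau/2$ on $[0,1]$,
\begin{equation}
\log\E_Q2^{-T}=\sum_t\log\big(1-Q(F_t)(1-2^{-\tau_t})\big)\le-\frac{1}{2|\mathcal{A}|^d}\sum_t\tau_t
\end{equation}
Jensen's inequality gives $-\E_PT\le D(P\|Q)+\log\E_Q2^{-T}$, where $D(P\|Q)$ is the relative entropy. Hence, for this class,
\begin{equation}
\sum_t\tau_t\le2|\mathcal{A}|^d\big(\E_PT+D(P\|Q)\big)
\end{equation}
We sum over the classes and average over $L$. By (\ref{e3}), the average of $D(P\|Q)$ is at most $\epsilon n$.

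\subsection{Proof of Lemma~\ref{dict}}\label{Adict}
In this proof, the implied constants depend only on $q$, and $\bar\eta$ is assumed to be sufficiently small in terms of $q$. We use the orthogonal (Efron-Stein) decomposition of functions on $\prod_kU_k$ \cite[Chapter 8]{OD}. For a set $S$ of coordinates, let $v_S$ be the sum, over $\alpha\in\Zq$, of the squared norms of the $S$-components of $\one\{f=\alpha\}$. Let $p_\alpha=\Pr(f(A)=\alpha)$.

For $t\in[-1,1]$, form $A^{(t)}$ by replacing each $A_k$ with $\bar A_k$ independently with probability $(1-t)/2$. On the functions of $A_k$ with mean zero, this transition acts as multiplication by
\begin{equation}
\frac{1+t}{2}-\frac{1-t}{2(|U_k|-1)}=1-\theta_k+\theta_kt,\qquad\theta_k\triangleq\frac{|U_k|}{2(|U_k|-1)}\in\Big(\frac12,1\Big]
\end{equation}
Computing the same probability with and without conditioning on $L$, we obtain
\begin{equation}
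\Pr\big(f(A)=f(A^{(t)})\big)=\sum_dt^d\,\E\,\omega_d=\sum_Sv_S\prod_{k\in S}(1-\theta_k+\theta_kt)\label{poly}
\end{equation}
The last product is the generating function of a sum of $|S|$ independent Bernoulli variables, each with mean at least $1/2$. Comparing coefficients gives
\begin{equation}
\sum_\alpha p_\alpha^2=v_\emptyset\le\E\,\omega_0\le\frac12+\bar\eta,\qquad\sum_{|S|\ge2}v_S\le4\,\E\,\omega_{\ge2}\le4\bar\eta\label{weights}
\end{equation}
In particular, $p_\alpha\le4/5$ for all $\alpha$.

Call $\alpha$ {\it heavy} if $p_\alpha\ge1/(2q^2)$. For a heavy $\alpha$, we follow the hypercontractive proof of the Friedgut-Kalai-Naor theorem \cite[Chapter 9]{OD}. Let $\chi=2\cdot\one\{f=\alpha\}-1$, and let $G=g_0+\sum_kg_k(A_k)$ be its part of degree at most one, where $\E g_k=0$. Put $\sigma_k^2=\E g_k^2$ and $\sigma^2=\sum_k\sigma_k^2$. By (\ref{weights}), we have $\|\chi-G\|_2^2\le16\bar\eta$. Therefore,
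\begin{equation}
\sigma^2\ge4p_\alpha(1-p_\alpha)-16\bar\eta\ge\frac1{4q^2},\qquad\|G^2-1\|_1\le8\sqrt{\bar\eta}+16\bar\eta
\end{equation}
We use the following consequence of the general hypercontractivity theorem \cite[Chapter 10]{OD}. On a product of finite probability spaces in each of which every outcome has probability at least $1/q$, a function $P$ of degree at most two satisfies $\|P\|_4\le3\sqrt q\,\|P\|_2$. By H\"older's inequality, $\|P\|_2\le\|P\|_1^{1/3}\|P\|_4^{2/3}$, and so $\|P\|_2\le9q\|P\|_1$. We apply this to $P=G^2-1$, whose $\{k,l\}$-component is $2g_kg_l$. This gives
\begin{equation}
\sigma^2\big(\sigma^2-\max_k\sigma_k^2\big)\le2\sum_{k<l}\sigma_k^2\sigma_l^2\le\frac12\|G^2-1\|_2^2=O(\bar\eta)
\end{equation}
Thus, $\|\chi-g_0-g_k\|_2^2=O(\bar\eta)$ for some $k$. Taking signs, we find an event $E_\alpha$ that depends on one coordinate, and differs from $\{f=\alpha\}$ with probability $O(\bar\eta)$. It is neither empty nor certain, because $1/(2q^2)\le p_\alpha\le4/5$.

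For two different heavy values, the intersection of these events has probability $O(\bar\eta)$. If it were nonempty, it would have probability at least $q^{-2}$. The events are therefore disjoint, which forces them to depend on the same coordinate $k$. Their union has probability at least $1-1/(2q)-O(\bar\eta)>1-1/q$, so they partition $U_k$. This defines a function $\varphi$ with $\Pr(f(A)\ne\varphi(A_k))=O(\bar\eta)$.

Finally, if $\varphi$ were not injective, we would have $\Pr(\varphi(A_k)=\varphi(A^{(0)}_k))\ge1/2+q^{-2}$. On the other hand, (\ref{poly}) at $t=0$ shows that this probability is at most $1/2+O(\bar\eta)$. Hence, $\varphi$ is injective.

\subsection{Proof of Theorem~\ref{tower}}\label{Atower}
We construct systems $\Sigma_k$, each with a distinguished generator, such that
\begin{equation}
\delta_B(\Sigma_k)=\Theta\big(1/\log^{(k)}B\big)\label{goal}
\end{equation}
where $\log^{(0)}B=B$. The theorem then follows from Theorem~\ref{general} and Lemma~\ref{basic}, with the same choices of $B$ as for Theorem~\ref{main}.

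The system $\Sigma_0$ has one generator and no relations. Suppose that $\Sigma_k$ has the generators $\mathcal{G}$, of which $a$ is distinguished. The system $\Sigma_{k+1}$ has generators $g^{(e)}$ and $\bar g^{(e)}$ for $g\in\mathcal{G}$ and $e\in\{1,2\}$, a generator $z$, and a new distinguished generator $u$. Its relations are those of $\Sigma_k$, written once in the letters $g^{(1)}$ and once in the letters $g^{(2)}$, together with
\begin{align}
u&=\bar g^{(e)}\,u\,g^{(e)},\qquad g\in\mathcal{G},\ e\in\{1,2\}\label{nest}\\
a^{(2)}&=z\,u\,a^{(1)}\label{sep}
\end{align}

\vspace*{0.1in}
\noindent
{\bf Upper bound:} A path with $B$ positions shows that $\delta_B(\Sigma_0)\le1/B$. Take a $B'$-block schedule $(\mathcal{I},\pi,h)$ for $\Sigma_k$ with a fraction $\delta$ of bad positions, and put $\Phi_i=5^{h(i)}$. The new positions are the pairs $(i,l)\in\mathcal{I}\times\{1,\dots,B\}$, where $(i,l)$ lies in block $l$. Whenever the right hand side is a position, define
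\begin{align}
\pi_u(i,l)&=(i,\;l-3\Phi_i)\nonumber\\
\pi_{g^{(e)}}(i,l)&=(i',\;l-e(\Phi_i-\Phi_{i'}))&&\text{if }i'=\pi_g(i)\nonumber\\
\pi_{\bar g^{(e)}}(i',l)&=(i,\;l-(3-e)(\Phi_i-\Phi_{i'}))&&\text{if }i'=\pi_g(i)\nonumber\\
\pi_z(i',l)&=(i',\;l-(\Phi_i-4\Phi_{i'}))&&\text{if }i'=\pi_a(i)
\end{align}
These maps are partial injections. They decrease $l$, because $\Phi_i\ge5\Phi_{i'}$. The shifts along a word in the letters $g^{(e)}$ telescope, so the relations of $\Sigma_k$ are inherited. Both sides of (\ref{nest}) return to $i$ with the shift $3\Phi_i$. Both sides of (\ref{sep}) lead to $i'=\pi_a(i)$ with the shift $2(\Phi_i-\Phi_{i'})$.

Consequently, $(i,l)$ is good if $i$ is good, $i$ lies in the image of every $\pi_g$, and $l>3\cdot5^{B'}$. Each image omits at most a fraction $\delta$ of $\mathcal{I}$. Thus,
\begin{equation}
\delta_B(\Sigma_{k+1})\le(1+|\mathcal{G}|)\,\delta_{B'}(\Sigma_k)+\frac{3\cdot5^{B'}}{B}
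\end{equation}
With $B'=\lfloor(\log B)/5\rfloor$, we have $5^{B'}\le\sqrt B$, and the upper bound in (\ref{goal}) follows by induction.

\vspace*{0.1in}
\noindent
{\bf Lower bound:} Call $h:\mathcal{I}\to\{1,\dots,B\}$ a {\it weak height} of a diagram if $h(\pi_g(i))\le h(i)$ whenever $\pi_g(i)$ is defined. Call $i$ a {\it descent} if the map of the distinguished generator is defined at $i$ and strictly decreases $h$ there. Put $\Lambda_0(B)=B$ and $\Lambda_{k+1}(B)=\Lambda_k(2+\lfloor\log B\rfloor)$. We claim that, for a diagram for $\Sigma_k$ with $\beta$ bad positions and for any weak height,
\begin{equation}
\text{number of descents}\le K_k\,\beta\,\Lambda_k(B)\label{desc}
\end{equation}
where $K_k$ depends only on $k$. In a schedule, every good position is a descent. Hence, (\ref{desc}) gives $\delta_B(\Sigma_k)\ge1/(1+K_k\Lambda_k(B))$, which is the lower bound in (\ref{goal}).

For $k=0$, the image of $\pi_a$ omits $\beta$ positions. The sum of $h(i)-h(\pi_a(i))$ over the domain of $\pi_a$ is therefore at most $\beta B$, which proves (\ref{desc}).

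Now consider a diagram for $\Sigma_{k+1}$ with a weak height $h$. Let $T(i)$ be the set of integers in the interval $(h(\pi_u(i)),h(i)]$, and let $T(i)$ be empty if $\pi_u(i)$ is undefined. Thus, $i$ is a descent exactly when $T(i)$ is nonempty. Put $h^*(i)=1$ if $T(i)$ is empty. Otherwise, put $h^*(i)=2+v$, where $2^v$ is the largest power of two that divides an element of $T(i)$. That element is unique, since between two odd multiples of $2^v$ there is a multiple of $2^{v+1}$. We have $h^*\le2+\lfloor\log B\rfloor$.

Let $i$ be good. By (\ref{nest}), we have $T(\pi_{g^{(e)}}(i))\subseteq T(i)$, and hence $h^*(\pi_{g^{(e)}}(i))\le h^*(i)$. By (\ref{sep}),
\begin{equation}
h(\pi_{a^{(2)}}(i))\le h\big(\pi_u(\pi_{a^{(1)}}(i))\big)
\end{equation}
so the sets $T(\pi_{a^{(1)}}(i))$ and $T(\pi_{a^{(2)}}(i))$ are disjoint. If $T(i)$ is nonempty, one of them omits the element that defines $h^*(i)$. Therefore, every good descent $i$ satisfies
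\begin{equation}
h^*(\pi_{a^{(e)}}(i))<h^*(i)\qquad\text{for some }e\in\{1,2\}\label{drop}
\end{equation}

For each $e$, restrict the maps $\pi_{g^{(e)}}$, $g\in\mathcal{G}$, to the good positions. This gives a diagram for $\Sigma_k$ with the weak height $h^*$. A position can be bad in this diagram only if it was bad originally, or if one of its relation paths passes through a position that was. By injectivity, there are at most $K'\beta$ such positions, where $K'$ depends only on $\Sigma_k$. By (\ref{drop}) and the induction hypothesis, the number of descents of the original diagram is at most
\begin{equation}
\beta+2K_kK'\beta\,\Lambda_k(2+\lfloor\log B\rfloor)
\end{equation}
This proves (\ref{desc}) for $k+1$, and completes the proof.

\end{document}
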